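# The value of an auxiliary observation in the empirical Bayes scheme for Borel-Tanner distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Suppose that each past Borel-Tanner observation with $r$ ancestors is paired with a second one, having $\gamma$ ancestors and the same reproduction parameter. For every prior we find the largest factor by which pairing can reduce the variance of an unbiased sample mean. It depends only on the right endpoint of the support of the prior and is at most $(1+\gamma/r)(12.896\ldots)^\gamma$. The same factor is the best constant in three reverse data processing inequalities. We also show that the pairs can be simulated from a proportional number of single observations, and find the exact order of the error.

## 1. INTRODUCTION

The total progeny $X(r)$ of a Galton-Watson process with $r$ ancestors and Poisson$(\theta)$ offspring, $0\le\theta\le1$, has the Borel-Tanner distribution. We write the mass function of $K(r)=X(r)-r$ as
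$$
p_r(k|\theta)=a_r(k)\,z^k e^{r(1-\theta)},\qquad z=\theta e^{1-\theta}\qquad(k=0,1,\ldots),\tag{1}
$$
where $a_t(k)=t(t+k)^{k-1}e^{-t-k}/k!$. For a prior $G$ on $[0,1]$ and real $t\ge 1$ put
$$
\mu_t(k)=\int z^ke^{t(1-\theta)}dG(\theta),\qquad m_t(k)=m_{G,t}(k)=a_t(k)\mu_t(k).
$$
Thus $m_r$ is the marginal distribution of $K(r)$.

Let $\gamma$ be a positive integer and $s=r+\gamma$. Yanev [14] observed that the Bayes rule under LINEX loss with parameter $\gamma$ is a function of $m_r(k)/m_s(k)$. To estimate the denominator, he enlarged the usual empirical Bayes scheme. Each past observation $K_i(r)$ is paired with an auxiliary $K_i(\gamma)$, conditionally independent of it and generated by the same unobserved $\theta_i$. By (1), the sum of the pair is sufficient. It is distributed as $K(s)$, and we denote it so.

We ask how many single observations one such pair can be worth. For Poisson counts $Y(t)$ with mean $t\theta$, the corresponding number is infinite. Indeed, the unbiased estimator $(1+\xi/t)^{Y(t)}$ of $e^{\xi\theta}$ has second moment $\exp\{\theta(2\xi+\xi^2/t)\}$, so the gain in passing from $t=r$ to $t=s$ is unbounded as $\xi\to\infty$.

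For the Borel-Tanner distribution the number is finite and can be found exactly. Let $b>0$ be the right endpoint of the support of $G$. Define $w=w(b)>0$ by $w^2e^{2w}=be^{-1-b}$, and put
$$
\rho(b)=\frac{s}{r}\left(\frac{b}{w^2}\right)^{\gamma}=\frac sr\,e^{\gamma(1+b+2w)}.\tag{2}
$$
We show that the answer is $\rho(b)$. The base $b/w^2$ increases from $e$ to $12.896\ldots$ as $b$ runs through $(0,1]$.

Under squared-error loss, empirical Bayes estimators for $\theta$ from single observations are studied by Liang [7] and by Yanev and Colson [15]. More informative past samples are considered by Van Houwelingen and Stijnen [12]. Vandermeulen and Scott [11] and Wei and Nguyen [13] describe how grouping affects identifiability and convergence rates in finite mixtures. Reverse data processing inequalities for quantum channels appear in Belzig et al. [2]. We know of no earlier bound, sharp or not, on the gain from pairing in Borel-Tanner mixtures.

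Section 2 establishes (2) for variances, and Section 3 for divergences. In Section 4 we simulate the paired scheme from the single one. The last section gives numerical values. Throughout, $C$ denotes positive constants depending only on $r$ and $\gamma$.

## 2. EXACT EFFICIENCY OF THE PAIRED SCHEME

We use some standard properties of the tree function, see Corless et al. [4]. Let $\tau_0=0$, $\tau_j=j^{j-1}e^{-j}/j!$ and $T(z)=\sum_j\tau_jz^j$. Then $Te^{1-T}=z$ for complex $|z|\le1$, and $T(\theta e^{1-\theta})=\theta$ on $[0,1]$. Moreover,
$$
e^{\gamma(1-T(z))}=\sum_{j\ge0}c_jz^j,\qquad c_j=-\gamma(j-\gamma)^{j-1}e^{\gamma-j}/j!,\tag{3}
$$
with $0^0=1$. Note that $c_0=e^\gamma$. By Stirling's formula,
$$
a_t(k)\sim t(2\pi)^{-1/2}k^{-3/2}\quad(k\to\infty),\qquad |c_j|\le C(j+1)^{-3/2}.\tag{4}
$$
For a function $f$ on the nonnegative integers define
$$
\tilde f(l)=\sum_{k=0}^l u(k,l)f(k),\qquad u(k,l)=\frac{a_s(k)c_{l-k}}{a_r(l)}.\tag{5}
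$$
This is the usual unbiased estimator for a modified power series distribution (cf. Kumar and Consul [5]). Multiplying absolutely convergent series, we obtain from (1) and (3)
$$
E_\theta\tilde f(K(r))=E_\theta f(K(s))\tag{6}
$$
whenever $E_\theta|f(K(s))|<\infty$. If $E_G|f(K(s))|<\infty$, this condition holds $G$-almost everywhere, and hence for all $\theta<b$, since $z$ increases with $\theta$. By uniqueness of power series coefficients, $\tilde f$ is the only function satisfying (6) on $[0,b)$. In particular, $\tilde 1=1$.

Thus the average of $f$ over pairs and the average of $\tilde f$ over single observations estimate the same functional of $G$. The ratio of their variances is the ratio of the sample sizes giving equal precision. By sufficiency, other statistics of the pair can do no better than functions of $K(s)$.

To bound this ratio we need a matrix inequality. Call an infinite symmetric matrix *positive* if all its finite sections are positive semidefinite. We use three classical facts.

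(i) Entrywise products of positive matrices are positive (Schur).

(ii) If all $h_x>0$, then $\min(h_x,h_y)/\sqrt{h_xh_y}$ is positive, being a correlation matrix of Brownian motion.

(iii) If $\sigma_0,\sigma_1,\ldots$ is convex and decreases to zero, then $\sigma_{|x-y|}$ is positive (Pólya).

For positive integers $x,y$ write $j=|x-y|$ and $\lambda=\min(x,y)/\max(x,y)$. By (ii), the matrices $\lambda^\alpha$ with $\alpha>0$ and $\zeta^j$ with $0<\zeta\le1$ are positive.

**Lemma 1** *The matrix $R$ with $R_{xx}=\min(1,2/x)$ and $R_{xy}=\tau_j(\lambda^{-3/4}-\lambda^{1/4})$ for $x\ne y$ is positive.*

**Proof** Since $j/\sqrt{xy}=(1-\lambda)\lambda^{-1/2}$, we have for $x\neq y$
$$
R_{xy}=\frac{j\tau_j}{\sqrt{xy}}\,\lambda^{-1/4}\left(1-\sqrt{1-\lambda}\right)+\frac{(2\pi)^{-1/2}}{(xy)^{3/4}}-\frac{\varepsilon_j}{(xy)^{3/4}},\tag{7}
$$
where $\varepsilon_j=(2\pi)^{-1/2}-j^{3/2}\tau_j$. Stirling's formula, with its remainder in $(0,1/(12j))$, and the bound $(2\pi)^{-1/2}<0.4$ give $0\le\varepsilon_j\le1/(30j)$. We share the diagonal of $R$ among the three terms of (7).

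Put $\sigma_0=1/2$ and $\sigma_j=j\tau_j$ for $j\ge1$. The ratios $\sigma_{j+1}/\sigma_j=(1+1/j)^j/e$, $j\ge1$, increase to 1. Also $\sigma_j\to0$ and $\sigma_0-2\sigma_1+\sigma_2=1/2-2/e+2/e^2>0$. Hence (iii) applies. By the binomial series, $\lambda^{-1/4}(1-\sqrt{1-\lambda})$ is a convex combination of the powers $\lambda^{i-1/4}$, $i\ge1$. Therefore the first term of (7), completed by the diagonal $1/(2x)$, is positive by (i).

The second term, completed by the diagonal $(2\pi)^{-1/2}x^{-3/2}$, is positive of rank one.

The diagonal left for the third term is at least $0.1$ when $x=1$, and at least $1.1/x$ when $x\ge2$. For $x=1$, the absolute off-diagonal entries of the row sum to at most $\frac1{30}\sum_{j\ge1}j^{-7/4}\le7/90$. For $x\ge2$ we use $x^{1/4}\le y^{1/4}+j^{1/4}$ and bound this sum by
$$
\frac1{30x}\sum_{y\ne x}\left(y^{-1/2}j^{-1}+y^{-3/4}j^{-3/4}\right)\le\frac{2}{30x}\sum_{y\ne x}\left(y^{-3/2}+j^{-3/2}\right)\le\frac{0.6}{x},
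$$
because $\sum_{i\ge1}i^{-3/2}<3$. So the third matrix is diagonally dominant, and hence positive. $\Box$

**Theorem 1** *Let $G$ be any prior on $[0,1]$ whose support has right endpoint $b>0$. Then*
$$
\sup_f\ \frac{\mathrm{Var}_G\,\tilde f(K(r))}{\mathrm{Var}_G\,f(K(s))}=\rho(b),
$$
*where the supremum is over all $f$ for which the denominator is positive and finite.*

**Proof** Put $\zeta=(be^{1-b})^{1/2}$, so that $we^w=\zeta/e$.

*Upper bound.* We let the number of ancestors vary continuously. For $r\le t\le s$, define $\phi_k(t)$ by the identity of formal power series
$$
\sum_k\phi_k(t)z^k=e^{(s-t)(1-T(z))}\sum_kf(k)a_s(k)z^k .
$$
Then $\phi_k(s)=f(k)a_s(k)$, $\phi_k(r)=\tilde f(k)a_r(k)$ and $\phi_l'=-\phi_l+\sum_{k<l}\tau_{l-k}\phi_k$. Fix $L$ and set
$$
v_k=\phi_k(t)\sqrt{\mu_t(k)/a_t(k)},\qquad V(t)=\sum_{k\le L}v_k^2 .
$$
Thus $V(s)=\sum_{k\le L}f(k)^2m_s(k)$ and $V(r)=\sum_{k\le L}\tilde f(k)^2m_r(k)$. We have
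$$
\frac{\partial}{\partial t}\ln a_t(k)=\frac1t-\frac{t+1}{t+k},\qquad \frac{\partial}{\partial t}\ln\mu_t(k)\ge1-b.\tag{8}
$$
Since $(t+1)/(t+k)\ge\min\{1,2/(k+1)\}$ for $t\ge1$, differentiation gives
$$
V'(t)\ge-\left(\frac1t+1+b+2w\right)V(t)+\sum_{k,l\le L}A_{kl}v_kv_l,\tag{9}
$$
where $A$ is the symmetric matrix with
$$
A_{kk}=2w+\min\Big(1,\frac2{k+1}\Big),\qquad A_{kl}=\tau_{l-k}\left(\frac{a_t(k)\mu_t(l)}{a_t(l)\mu_t(k)}\right)^{1/2}\quad(k<l).
$$

Let us show that $A$ is positive. Write $x=k+1$, $y=l+1$ and
$$
h_x=\frac{\mu_t(k)\zeta^{-2k}}{x^{3/2}a_t(k)} .
$$
The numerator is nonincreasing in $k$, since $z\le\zeta^2$ on the support of $G$. The denominator is increasing. Indeed, $x^{3/2}a_1(k)=x^{3/2}\tau_x$ increases because $(1+1/x)^{x+1/2}>e$, and $a_t(k)/a_1(k)$ is nondecreasing by (8). Hence $h_x$ decreases, and for all $k,l$
$$
A_{kl}=\frac{\min(h_x,h_y)}{\sqrt{h_xh_y}}\left\{\left(\tau_j\zeta^j+2w\,\mathcal I_{\{j=0\}}\right)\lambda^{1/4}+\zeta^jR_{xy}\right\},\tag{10}
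$$
where $\mathcal I$ denotes an indicator.

The Toeplitz matrix in the round brackets has symbol $2w+2\,\mathrm{Re}\,T(\zeta e^{i\omega})$. On the circle $|z|=\zeta$ we have $|T|e^{-\mathrm{Re}\,T}=we^w$, which excludes $\mathrm{Re}\,T<-w$. The symbol is therefore nonnegative, and this matrix is positive. By (i), (ii) and Lemma 1, so is $A$.

Dropping the last term in (9) and integrating from $r$ to $s$, we get $V(r)\le\rho(b)V(s)$. Let $L\to\infty$ and apply the result to $f-E_Gf$. This proves the upper bound.

*Lower bound.* Let $f(k)=(-1)^{k-L}m_s(k)^{-1/2}$ for $L\le k<L+M$, and $f(k)=0$ otherwise. Then $\mathrm{Var}_Gf\le M$, and $E_G\tilde f=E_Gf\to0$ as $L\to\infty$ with $M$ fixed. For $l=L+i$ with $0\le i<M$, (5) gives
$$
(-1)^i\tilde f(l)\sqrt{m_r(l)}=\sum_{j=0}^i(-1)^jc_j\left(\frac{a_s(l-j)\mu_r(l)}{a_r(l)\mu_s(l-j)}\right)^{1/2}.
$$
Since $z$ is strictly increasing in $\theta$, the posterior given $K(s)=k$ converges weakly to the point mass at $b$ as $k\to\infty$. Together with (4), this shows that for each fixed $j$
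$$
\frac{a_s(k)\mu_r(k+j)}{a_r(k+j)\mu_s(k)}\to\frac sr\,e^{-\gamma(1-b)}\zeta^{2j}.\tag{11}
$$
Keeping only the terms $L\le l<L+M$ of $E_G\tilde f^2$, we see that the supremum is at least
$$
\frac sr\,e^{-\gamma(1-b)}\,\frac1M\sum_{i=0}^{M-1}\Big(\sum_{j=0}^ic_j(-\zeta)^j\Big)^2 .
$$
Now $T(-\zeta)=-w$, so by (3) the inner sum tends to $e^{\gamma(1+w)}$ as $i\to\infty$. Letting $M\to\infty$, we obtain $\rho(b)$. $\Box$

## 3. DIVERGENCES BETWEEN THE MARGINALS

For distributions $P,Q$ on a countable set let
$$
\chi^2(P,Q)=\sum\frac{(P-Q)^2}{Q},\qquad KL(P,Q)=\sum P\ln\frac PQ,\qquad H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2.
$$
Put $J_\alpha=\sum(P-Q)^2/(\alpha P+(1-\alpha)Q)$. Termwise integration gives
$$
KL=\int_0^1(1-\alpha)J_\alpha\,d\alpha,\qquad H^2=\frac2\pi\int_0^1\sqrt{\alpha(1-\alpha)}\,J_\alpha\,d\alpha.\tag{12}
$$
The use of such formulas to pass from $\chi^2$ to other divergences comes from the theory of contraction coefficients, see Choi et al. [3].

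**Theorem 2** *Let $D$ be $\chi^2$, $KL$ or $H^2$, and let $0<b\le1$. For all priors $G,G'$ on $[0,b]$,*
$$
D(m_{G',r},m_{G,r})\le D(m_{G',s},m_{G,s})\le\rho(b)\,D(m_{G',r},m_{G,r}).
$$
*In each case $\rho(b)$ is the best constant. It remains so when $G$ is any fixed absolutely continuous prior whose support has right endpoint $b$.*

**Proof** The left inequality is ordinary data processing, since $K(s)$ is sufficient for the pair.

For the right one, first let $D=\chi^2$. The claim is trivial if $G$ is the point mass at 0. Otherwise take $f=m_{G',s}/m_{G,s}-1$ on $\{k\le L\}$ and $f=0$ elsewhere, so that $E_{G'}f-E_Gf=E_Gf^2$. By (6), the Cauchy-Schwarz inequality, Theorem 1 and the monotonicity of $\rho$,
$$
(E_Gf^2)^2=(E_{G'}\tilde f-E_G\tilde f)^2\le\chi^2(m_{G',r},m_{G,r})\,\rho(b)\,E_Gf^2 .
$$
As $L\to\infty$, $E_Gf^2$ increases to $\chi^2(m_{G',s},m_{G,s})$, and the claim follows.

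Next, $J_\alpha=(1-\alpha)^{-2}\chi^2(P,\alpha P+(1-\alpha)Q)$, and $\alpha G'+(1-\alpha)G$ is again a prior on $[0,b]$. Hence the inequality holds for each $J_\alpha$, and by (12) for $KL$ and $H^2$.

Finally, fix an absolutely continuous $G$ with right endpoint $b$, and suppose that a constant $\rho'$ works for all $G'$. Take $dG'=(1+\epsilon\psi)dG$, where $\psi$ is bounded and $\int\psi\,dG=0$. Then $m_{G',t}/m_{G,t}=1+\epsilon\psi_t$, where $\psi_t=E_G\{\psi(\theta)|K(t)\}$. Letting $\epsilon\to0$, we obtain $E_G\psi_s^2\le\rho'E_G\psi_r^2$ for each choice of $D$. Hence, by (6),
$$
\{E_G(\tilde f\psi_r)\}^2=\{E_G(f\psi_s)\}^2\le\rho'\,\mathrm{Var}_Gf\ E_G\psi_r^2 .
$$
The functions $\psi_r$ are dense among the mean zero elements of $L^2(m_r)$. Indeed, if such an element $g$ is orthogonal to all of them, then $E_\theta g=0$ for $G$-almost all $\theta$. The power series $\sum g(k)a_r(k)z^k$ then vanishes on a set of positive length, so $g=0$. It follows that $\mathrm{Var}_G\tilde f\le\rho'\,\mathrm{Var}_Gf$ for all $f$, and Theorem 1 gives $\rho'\ge\rho(b)$. $\Box$

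In particular, pairing multiplies the Fisher information in any regular parametric family of priors on $[0,b]$ by at most $\rho(b)$. Density of the scores is also the property that makes sample means asymptotically efficient in mixture models, see Tierney and Lambert [10].

## 4. SIMULATION OF THE PAIRED SCHEME

We now compare the two schemes as whole experiments with finite samples. Let $P_G^n$ be the law of $n$ independent pairs. For a randomized map $\Phi$ from $N$ single observations to $n$ pairs, let $\Phi m_{G,r}^N$ be the law of its output. Define
$$
\Delta(N,n)=\inf_\Phi\ \sup_G\ H^2\left(P_G^n,\ \Phi m_{G,r}^N\right),
$$
where $G$ ranges over all priors on $[0,1]$. This is a Hellinger version of the deficiency of Le Cam [6]. A related question, that of enlarging a sample, is studied by Axelrod et al. [1].

The kernel $u$ in (5) carries $m_r$ to $m_s$, but it takes negative values. Lou et al. [8] also build reductions from signed kernels and rejection sampling. Here we cancel the negative part with the help of other observations, using the following result.

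*Nacu and Peres [9, Theorem 1, as restated in their Section 3].* For each $\delta>0$ there is an algorithm which, for every $p\in[0,1/2-\delta]$, turns independent tosses of a $p$-coin into one toss of a $2p$-coin. The number of tosses it reads has an exponential tail, uniformly in these $p$.

Fix $q_*\in(0,1)$ and take $p=(1-q)/2$. We obtain a *test* which reads independent signs $\pm1$ of unknown mean $q\in[q_*,1]$ and accepts with probability exactly $q$. The number $F$ of signs it reads satisfies $\sup_qE_qe^{\eta F}\to1$ as $\eta\downarrow0$.

**Theorem 3** *For all $N,n\ge1$,*
$$
C^{-1}\min(1,n/N)\le\Delta(N,n)\le C\min(1,n/N).
$$

**Proof** *Upper bound.* Since $H^2\le2$, we may assume that $N/n$ exceeds a large constant. It is enough to produce $n$ copies of $K(s)$, because the law of a pair given its sum is known.

By (4), $U=\sup_l\sum_{k\le l}|u(k,l)|$ is finite. Give an observation equal to $l$ the label $k\le l$ with probability $|u(k,l)|/U$, and attach to it the sign of $u(k,l)$. With the remaining probability leave it unlabelled. Let $\pi_k$ be the probability of label $k$ and, when $\pi_k>0$, let $q_k$ be the mean sign given this label. Then
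$$
\pi_k=\frac{a_s(k)}U\sum_j|c_j|\mu_r(k+j),\qquad \pi_kq_k=\frac{m_s(k)}U,\qquad q_k=\frac{E_ke^{\gamma(1-\theta)}}{E_k\sum_j|c_j|z^j},\tag{13}
$$
where $E_k$ is the posterior expectation given $K(r)=k$.

Put $q_*=1/\sum_j|c_j|\in(0,1)$ and $\nu_k=(k+1)^{-3/2}\mu_r(k)$. The sequence $\nu_k$ is nonincreasing, and $\nu_k/C\le\pi_k\le C\nu_k$. We have $1-z\ge(1-\theta)^2/2$ and, by (4), $\sum_j|c_j|(1-z^j)\le C\sqrt{1-z}$. The last denominator in (13) is at least 1, so $0\le q_k-q_*\le CE_k\sqrt{1-z}$. Since $E_kz=\mu_r(k+1)/\mu_r(k)$, Jensen's inequality yields
$$
\nu_k(q_k-q_*)^2\le C(\nu_k-\nu_{k+1}).\tag{14}
$$

The map $\Phi$ is as follows, with $N'=\lfloor N/2\rfloor$.

1. Sort the signs of $N'$ observations into stacks by label. Stack $k$ receives $B_k\sim\mathrm{Bin}(N',\pi_k)$ signs. Continue every stack indefinitely with artificial independent signs of mean $q_*$.
2. Go through $N'$ other observations, called proposals, one at a time. Reject an unlabelled proposal. For a proposal with label $k$, run the test on the unread signs of stack $k$, and output $k$ if the test accepts.
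3. Stop after $n$ outputs. If the proposals run out first, fill in the remaining outputs with zeros.

Each test terminates almost surely, since every finite string of signs has positive probability under mean $q_*$.

Compare this with an *ideal run*, in which the artificial signs in stack $k$ have mean $q_k$ and the proposals are unlimited. Here the stacks are i.i.d. sequences independent of the counts $B_k$, and the successive rounds are i.i.d. By (13), each round accepts with probability $1/U$, and the outputs have exactly the law $m_s^n$. By Markov's inequality, restricting the ideal run to $N'$ proposals changes its output with probability at most $nU/N'$.

Let $S_k$ be the number of signs read from stack $k$ in the unrestricted ideal run. It is independent of $B_k$. Choose $\eta>0$ with $\sup_qE_qe^{\eta F}\le1+1/(2U)$. The number $Y$ of signs read from stack $k$ in one round satisfies $E(e^{\eta Y}-1)\le\pi_k/(2U)$. Therefore
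$$
Ee^{\eta S_k}=\left(\frac{E(e^{\eta Y};\text{accept})}{1-E(e^{\eta Y};\text{reject})}\right)^n\le\left(\frac{1+\pi_k/2}{1-\pi_k/2}\right)^n\le e^{2n\pi_k}.
$$
Since $\eta(S-B)_+\le(e^{\eta S}-1)e^{-\eta B}$ for $S,B\ge0$, and $N/n$ is large,
$$
E(S_k-B_k)_+\le\frac{2n\pi_k}{\eta}\exp\left\{2n\pi_k-N'(1-e^{-\eta})\pi_k\right\}\le Cn\nu_ke^{-N\nu_k/C}.\tag{15}
$$

In both the restricted ideal run and the actual run, record the counts $B_k$, the labels of the proposals, and the signs as they are read. The conditional laws of the next recorded item differ only when it is an artificial sign. For stack $k$, the Kullback-Leibler divergence between these laws is at most $(q_k-q_*)^2/(1-q_*^2)$. By the chain rule, (14) and (15), the divergence of the ideal record from the actual one is at most
$$
C\sum_k(q_k-q_*)^2E(S_k-B_k)_+\le Cn\sum_k(\nu_k-\nu_{k+1})e^{-N\nu_k/C}\le Cn\int_0^\infty e^{-Ny/C}dy\le\frac{Cn}N .
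$$
The output is a function of the record. Also, $H^2$ is at most $KL$ and at most twice the total variation distance. The triangle inequality for $H$ now gives the upper bound.

*Lower bound.* Since outputs can be discarded, $\Delta(N,n)$ is nondecreasing in $n$, and we may assume $n\le N$. Put $\epsilon=1/(10N)$ and $\epsilon'=\epsilon e^{-r/2}$. With $\delta_\theta$ denoting a point mass, let
$$
G_1=(1-\epsilon)\delta_0+\epsilon\delta_1,\qquad G_2=(1-\epsilon')\delta_0+\epsilon'\delta_{1/2}.
$$
By (1), $m_{G_1,r}(k)\ge m_{G_2,r}(k)$ for $k\ge1$, while $m_{G_1,r}(0)\ge1-\epsilon$. Thus, for any $\Phi$, the output laws $Q_i=\Phi m_{G_i,r}^N$ satisfy $Q_1\ge(1-\epsilon)^NQ_2\ge0.9\,Q_2$.

The paired laws violate this inequality. Let $\beta_i=m_{G_i,s}(1)$. Then
$$
\beta_1=\epsilon a_s(1),\qquad \beta_2=\tfrac12e^{(1+\gamma)/2}\beta_1\ge\tfrac e2\beta_1,\qquad n\beta_2\le0.1 .
$$
Let $\mathcal A$ be the event that at least one of the $n$ pairs has sum 1. Then $P_{G_1}^n(\mathcal A)\le(2/e)n\beta_2$ and $P_{G_2}^n(\mathcal A)\ge0.9\,n\beta_2$.

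If $H(P_{G_i}^n,Q_i)\le d$ for $i=1,2$, then $\sqrt{P_{G_i}^n(\mathcal A)}$ and $\sqrt{Q_i(\mathcal A)}$ differ by at most $d$. Hence
$$
2d\ge\left(0.9-\sqrt{2/e}\right)\sqrt{n\beta_2}.
$$
Since $\sqrt{2/e}<0.86$, we obtain $d^2\ge n/(CN)$. $\Box$

Theorem 3 applies to every empirical Bayes procedure and every loss function. Suppose that, for each $G$, a rule built from $n$ pairs has conditional regret at most $\epsilon_n(G)$ with probability at least $1-\alpha$. Feed it pairs simulated from $\lceil Cn/\alpha\rceil$ single observations, so that $H^2\le\alpha$. The resulting rule satisfies the same regret bound with probability at least $1-4\alpha$. Thus pairing cannot improve the order of the sample size needed for a given regret.

## 5. NUMERICAL EXAMPLES

Table 1 gives values of (2). The last row has the same $r$ and $\gamma$ as the simulation study in [14], whose Uniform$(0.5,1)$ prior corresponds to the last column. In that setting the supremum of the worth of one pair is about 3432 single observations.

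| $b$ | 0.10 | 0.25 | 0.50 | 0.75 | 1.00 |
|---|---|---|---|---|---|
| $w$ | .1561 | .2157 | .2580 | .2744 | .2785 |
| $b/w^2$ | 4.10 | 5.37 | 7.51 | 9.96 | 12.90 |
| $\rho(b)$ for $r=1$, $\gamma=1$ | 8.2 | 10.7 | 15.0 | 19.9 | 25.8 |
| $\rho(b)$ for $r=5$, $\gamma=3$ | 111 | 248 | 677 | 1582 | 3432 |

*Table 1: The largest worth of one pair, measured in single observations.*

The estimator in [14] uses the pairs through the frequency of the event $\{K(s)=k\}$. For the indicator $f$ of this event, $\tilde f(l)=u(k,l)\mathcal I_{\{l\ge k\}}$. By (4), (11) and dominated convergence, the variance ratio tends to
$$
\frac sr\,e^{-\gamma(1-b)}\sum_{j\ge0}c_j^2\,(be^{1-b})^j
$$
as $k\to\infty$. For $r=\gamma=b=1$ this is about $16.9$, compared with the supremum $25.8$. These frequencies therefore realize a large part of the possible gain.

Finally, the constants in Theorem 3, unlike those in Theorems 1 and 2, are not sharp. We do not know whether $N/n=\rho(1)$ is the threshold above which $\Delta(N,n)$ stays bounded away from its maximal value 2 as $n\to\infty$.
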